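# Minimax perturbation bounds of low-rank approximation without a singular value gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** The rank-$r$ truncated singular value decomposition obeys a gap-free perturbation bound at matrices of rank $r$, but it is discontinuous as a map on all matrices. We determine how stable a deterministic low-rank approximation can be. Let $1\le r\le m<d=\min\{d_1,d_2\}$, $0\le\varepsilon\le1$ and $n=\min\{r,\lceil\log_2(2/\varepsilon)\rceil\}$. Consider all maps that send each real $d_1\times d_2$ matrix $A$ to a matrix of rank at most $m$ within spectral distance $(1+\varepsilon)\sigma_{r+1}(A)$ of $A$. If $d\ge mn$, their smallest Lipschitz constant under the Ky Fan $k$-norm is, up to absolute factors,
$$\frac{\min\{k,m+1\}}{\min\{k,m+1-r\}}+\log(2n).$$
Under the same condition we find the minimax order for every unitarily invariant norm, and one explicit estimator attains all these orders at once. The upper bounds need only $d>m$. We also obtain the exact minimax constant under the Frobenius norm, and a $9/2$-Lipschitz retraction of the bounded operators on a Hilbert space onto the compact operators.

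**Keywords:** singular value decomposition; Ky Fan norm; perturbation theory; low-rank approximation; triangular truncation; Lipschitz retraction

**Mathematics Subject Classification:** 15A42, 15A60, 47A55, 65F55

## 1. Introduction

A low-rank approximation is usually computed from inexact data. One observes
$$\hat A=A+E\in\mathbb R^{d_1\times d_2}$$
and hopes that the approximation obtained from $\hat A$ is close to the one that $A$ would have given. Put $d=d_1\wedge d_2$, where $\wedge$ and $\vee$ denote minimum and maximum. We write the singular value decomposition (SVD) as $A=\sum_{i=1}^d\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_d$, and $A_r$ denotes the sum of its first $r$ terms. The Ky Fan norms are $\|A\|_{(k)}=\sigma_1+\dots+\sigma_k$ for $1\le k\le d$. The spectral, nuclear and Frobenius norms are denoted by $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$.

When $\operatorname{rank}(A)=r$, Qi, Wang and Shao [15] proved
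$$\|\hat A_r-A\|_{(k)}\le3\|E_r\|_{(k)}\tag{1.1}$$
and a minimax lower bound of the same order, following the Schatten norm results of Luo, Han and Zhang [13]. No singular value of $A$ appears in (1.1). However, data rarely have exact rank $r$, and without that assumption no such bound holds for $\hat A_r-A_r$. For $A=\operatorname{diag}(1+t,1)$ and $\hat A=\operatorname{diag}(1,1+t)$ with $t>0$, one has $\|E\|=t$ and $\|\hat A_1-A_1\|=1+t$.

Bounds for general $A$ therefore involve a gap, as in the work of Davis and Kahan [5] and Wedin [17]. For instance, Tran, Vishnoi and Vu [16] proved $\|\hat A_r-A_r\|=O(\|E\|\sigma_r/(\sigma_r-\sigma_{r+1}))$ for positive semidefinite $A$ and symmetric $E$ with $4\|E\|\le\sigma_r-\sigma_{r+1}$. Drineas and Ipsen [7] showed that the approximation *error* is stable without a gap, which does not control the approximant. Andersson, Carlsson and Perfekt [2] obtained sharp Frobenius bounds for a fixed Lipschitz function of the singular values, but a fixed function does not control the rank. This paper asks for the best gap-free perturbation bound that any method can have, given its rank and its accuracy.

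Let $\Phi$ be a symmetric gauge function on $\mathbb R^d$ with $\Phi(1,0,\dots,0)=1$, and let $\|M\|_\Phi=\Phi(\sigma_1(M),\dots,\sigma_d(M))$. Up to scaling, every unitarily invariant norm on $\mathbb R^{d_1\times d_2}$ has this form. We use the same formula for matrices of other sizes, with missing singular values equal to zero. For a map $T$ on $\mathbb R^{d_1\times d_2}$, set
$$\operatorname{Lip}_\Phi(T)=\sup_{A,\ E\ne0}\frac{\|T(A+E)-T(A)\|_\Phi}{\|E\|_\Phi}.$$
Throughout,
$$1\le r\le m<d,\qquad s=m+1-r,\qquad0\le\varepsilon\le1,\qquad n_\varepsilon=\lceil\log_2(2/\varepsilon)\rceil,\quad n_0=\infty .$$
The letters $c,C$ stand for positive absolute constants, and $\asymp$ means equality up to such constants.

Two quantities attached to the norm govern the answer. With $\phi(j)=\|I_j\|_\Phi$, the first is
$$\kappa_\Phi=\frac{\phi(m+1)}{\phi(s)},\qquad\text{which for the Ky Fan $k$-norm equals}\qquad\kappa_k=\frac{k\wedge(m+1)}{k\wedge s}.$$
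The second is the norm of block triangular truncation,
$$\Delta_\Phi(r,n)=\sup\frac{\|(\mathbf 1[\alpha_i\ge\beta_j]B_{ij})\|_\Phi}{\|B\|_\Phi}.$$
Here $B$ runs over nonzero matrices with at most $r$ rows and any finite number of columns, and the labels $\alpha_i,\beta_j$ are positive integers not exceeding $n$.

Our estimator shrinks the singular values at a level computed from the data. For $x,\tau\ge0$, define
$$f_{\varepsilon,\tau}(x)=\begin{cases}0,&x\le\tau,\\[1mm]\dfrac{(x-\tau)^2}{x-\tau+\varepsilon\tau},&x>\tau,\end{cases}\qquad\quad\tau(A)=\frac1s\sum_{i=r+1}^{m+1}\sigma_i(A),$$
and
$$S_{m,\varepsilon}(A)=\sum_{i=1}^df_{\varepsilon,\tau(A)}(\sigma_i)\,u_iv_i^\top .$$
It uses only the leading $m+1$ singular triplets. We begin with the upper bounds.

**Theorem 1.1.** *The map $S=S_{m,\varepsilon}$ takes values of rank at most $m$. For all $A$, $k$ and $\Phi$,*
$$\|A-S(A)\|_{(k)}\le(1+\varepsilon)\kappa_k\|A-A_r\|_{(k)},\tag{1.2}$$
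$$\operatorname{Lip}_\Phi(S)\le2\kappa_\Phi+C\Delta_\Phi(m,n_\varepsilon).\tag{1.3}$$
*If $\varepsilon=1$, then $\operatorname{Lip}_\Phi(S)\le2\kappa_\Phi+5/2$.*

**Remark 1.1.** Let $2r\le d$ and $S=S_{2r-1,1}$. Then $\kappa_\Phi\le2$, so $S$ is $13/2$-Lipschitz in every unitarily invariant norm. Since $S(\hat A)-S(A)$ has rank less than $4r$,
$$\|S(\hat A)-S(A)\|_{(k)}\le\tfrac{13}2\|E\|_{(k\wedge4r)}\le26\|E_r\|_{(k)}\qquad\text{for all }A,\ E,\ k.$$
By (1.2), $S(A)=A$ when $\operatorname{rank}(A)\le r$. Thus, after doubling the rank, a bound of the form (1.1) holds with no assumption on $A$.

For the lower bounds, let $\mathcal F_{r,m}(\varepsilon)$ be the class of all maps $T:\mathbb R^{d_1\times d_2}\to\mathbb R^{d_1\times d_2}$ such that
$$\operatorname{rank}T(A)\le m,\qquad\|A-T(A)\|\le(1+\varepsilon)\sigma_{r+1}(A)\qquad\text{for all }A.$$
These maps need not use the SVD or have any invariance.

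**Theorem 1.2.** *Let $T:\mathbb R^{d_1\times d_2}\to\mathbb R^{d_1\times d_2}$ take values of rank at most $m$.*

*(i) If $T$ is continuous and $\|A-T(A)\|_{(k)}\le\rho\|A-A_r\|_{(k)}$ for all $A$, then $\rho\ge\kappa_k$.*

*(ii) If $T(A)=A$ whenever $\operatorname{rank}(A)\le r$, then $\operatorname{Lip}_\Phi(T)\ge\kappa_\Phi/2$.*

*(iii) If $T\in\mathcal F_{r,m}(\varepsilon)$, then $\operatorname{Lip}_\Phi(T)\ge c\,\Delta_\Phi(r,\,n_\varepsilon\wedge\lfloor d/m\rfloor)$.*

By (i) and (1.2) with $\varepsilon=0$, the best approximation ratio of a continuous method under the Ky Fan $k$-norm is exactly $\kappa_k$. The other two parts lead to our main result.

**Theorem 1.3.** *Let $n=r\wedge n_\varepsilon$ and suppose that $d\ge mn$. Then, for every $\Phi$,*
$$\inf_{T\in\mathcal F_{r,m}(\varepsilon)}\ \sup_{A,\ E\neq0}\frac{\|T(A+E)-T(A)\|_\Phi}{\|E\|_\Phi}\ \asymp\ \frac{\phi(m+1)}{\phi(m+1-r)}+\Delta_\Phi(r,n).$$
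*The estimator $S_{m\wedge2r,\,\varepsilon}$ attains this order for all $\Phi$ simultaneously. For the Ky Fan $k$-norm and the Schatten $q$-norm ($1<q<\infty$), the order is, respectively,*
$$\frac{k\wedge(m+1)}{k\wedge(m+1-r)}+\log(2n)\qquad\text{and}\qquad\Big(\frac{m+1}{m+1-r}\Big)^{1/q}+\min\Big\{\log(2n),\ q\vee\frac q{q-1}\Big\}.$$

**Remark 1.2.** The first term is the cost of a tight rank constraint, and the second is the cost of high accuracy. For $\varepsilon=1$, the minimax constant under the nuclear norm is of order $r$ when $m=r$ and of order $1$ when $m=2r$. For $m=r$ and the spectral norm, it is at most $9/2$ when $\varepsilon=1$. If $d\ge r^2$, it grows like $\log\log(1/\varepsilon)$ as $\varepsilon$ decreases, until it reaches the order $\log(2r)$ of the most stable choice of a best approximation.

**Remark 1.3.** Let $0<\delta\le1$ and $m+1\ge r(2+1/\delta)$. By Theorem 1.1, Lemma 2.1 below and Ky Fan dominance, $S=S_{m,\delta^2/3}$ satisfies
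$$\|A-S(A)\|_\Phi\le(1+\delta)\|A-A_r\|_\Phi,\qquad\operatorname{Lip}_\Phi(S)\le C\log\log(4/\delta)$$
for all $A$ and $\Phi$. By Theorem 1.2, a continuous method with this accuracy in all norms needs $m+1\ge r(1+1/\delta)$. The double logarithm is necessary in every Ky Fan norm when $r\ge n_\delta$ and $d\ge mn_\delta$.

Several ingredients have precedents. Shrinking by a data-dependent amount appears in Lindenstrauss's retraction of $\ell_\infty$ onto $c_0$ [12] and in the Frequent Directions algorithm [8]. Topological obstructions to continuous near-best approximation are studied in [10]. The relation between the matrix absolute value and triangular truncation is developed in [4, 6], and Aleksandrov and Peller [1] found a double logarithm in the operator modulus of continuity of $|x|$. Lemmas 2.2 and 2.3 adapt the methods of [1, 4]. Those works concern a given function of a matrix. The main new step here is Lemma 2.5, which shows that rank and accuracy alone force the same obstruction on every estimator.

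Section 2 proves the three theorems. Section 3 gives the exact constant under the Frobenius norm, and Section 4 treats compact operators.

## 2. Proofs

We use the following standard facts [3]. The function $\phi$ is nondecreasing and subadditive, passing to a submatrix does not increase $\|\cdot\|_\Phi$, and for $j\le d$,
$$\|M\|\le\|M\|_\Phi\le\|M\|_*,\qquad\frac{\|M\|_{(j)}}j\le\frac{\|M\|_\Phi}{\phi(j)},\qquad\|M\|_\Phi\le\phi(j)\|M\|\ \text{ if }\operatorname{rank}(M)\le j.\tag{2.1}$$
For a function $f$ with $f(0)=0$, we write $f(A)=\sum_if(\sigma_i)u_iv_i^\top$. If $f$ is extended to an odd function, then $f(A)$ is the upper right block of $f$ applied to the symmetric dilation $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$.

### 2.1. Auxiliary lemmas

Let $\circ$ be the entrywise product and let $\mu(M)=\sup_{B\ne0}\|M\circ B\|_\Phi/\|B\|_\Phi$. We also write $\mu(M_{ij})$ for $\mu(M)$. This is a norm satisfying $\mu(M\circ M')\le\mu(M)\mu(M')$, and it is unchanged by transposition or by adding zero rows or columns. Moreover,
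$$\mu(x_iy_j)\le\max_i|x_i|\max_j|y_j|,\qquad\mu(\mathbf 1[\alpha_i=\beta_j])\le1,\qquad\mu\Big(\frac1{x_i+y_j}\Big)\le\frac1{\min_ix_i+\min_jy_j},\tag{2.2}$$
where in the last inequality $x_i,y_j\ge0$ and the denominator is positive. The first inequality expresses multiplication by two diagonal matrices. The second follows from it by writing $\mathbf 1[\alpha=\beta]=\mathbb E\,\xi_\alpha\xi_\beta$ with independent random signs. The third follows from $1/(x+y)=\int_0^\infty e^{-tx}e^{-ty}dt$.

We call a matrix $(\mathbf 1[\alpha_i\ge\beta_j])$ with integer labels a *staircase*. Deleting zero rows and columns and relabelling shows that
$$\mu(\mathbf 1[\alpha_i\ge\beta_j])\le\Delta_\Phi(r,n)\tag{2.3}$$
whenever there are at most $r$ rows and either the $\alpha_i$ or the $\beta_j$ take at most $n$ values.

**Lemma 2.1.** *The function $\Delta=\Delta_\Phi$ is nondecreasing in both arguments, and $1\le\Delta(r,n)=\Delta(r,n\wedge r)\le n$. Furthermore,*
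$$\Delta(r+r',n)\le\Delta(r,n)+\Delta(r',n),\qquad\Delta(r,nn')\le\Delta(r,n)+\Delta(r,n').\tag{2.4}$$
*In particular, $\Delta(r,n)\le C\log(2n)$. If $n\le r$, then $\Delta(r,n)\asymp\log(2n)$ for every Ky Fan norm, and $\Delta(r,n)\asymp\log(2n)\wedge q^*$ for the Schatten $q$-norm, where $1<q<\infty$ and $q^*=q\vee\frac q{q-1}$.*

*Proof.* Monotonicity and the bound $\Delta\ge1$ are clear. The identity follows from (2.3), and $\Delta\le n$ follows from (2.2) by grouping the rows with the same label. Splitting the rows into two groups gives the first part of (2.4). For the second part, regard the labels as lexicographically ordered pairs and apply (2.2) and (2.3) to
$$\mathbf 1[(\alpha,\alpha')\ge(\beta,\beta')]=\mathbf 1[\alpha-1\ge\beta]+\mathbf 1[\alpha=\beta]\,\mathbf 1[\alpha'\ge\beta'].$$

Triangular truncation of $t\times t$ matrices has norm at least $c\log(2t)$ under the spectral norm [11], and hence, by duality, under the nuclear norm. Take $t=\lfloor\sqrt n\rfloor$. If $k\ge t$, the Ky Fan $k$-norm of a $t\times t$ matrix is its nuclear norm. If $k<t$, then for a $t\times t$ matrix $B$ the matrix $B\otimes I_k$ has at most $r$ rows, and $\|B\otimes I_k\|_{(k)}=k\|B\|$. In both cases $\Delta(r,n)\ge c\log(2t)\asymp\log(2n)$.

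Under the Schatten $q$-norm, triangular truncation has norm at most $Cq^*$ in all dimensions [9, Chapter III]. Every staircase is, after permutations, a submatrix of a triangular pattern, so $\Delta\le Cq^*$. For the reverse bound take $t=n\wedge\lfloor e^{q^*}\rfloor$. On $t\times t$ matrices, the Schatten $q$-norm is within a factor $e$ of the spectral norm if $q\ge2$, and of the nuclear norm if $q\le2$. □

**Lemma 2.2.** *Let $a_i,b_j>0$, $\alpha_i=\lceil\log_2a_i\rceil$ and $\beta_j=\lceil\log_2b_j\rceil$. Then*
$$\mu\Big(\frac{a_i}{a_i+b_j}-\mathbf 1[\alpha_i\ge\beta_j]\Big)\le6.$$

*Proof.* Write $a_i=2^{\alpha_i}x_i$ and $b_j=2^{\beta_j}y_j$ with $x_i,y_j\in(\frac12,1]$. At the positions where $\alpha_i=\beta_j+l$, the entries are $-y_j/(2^lx_i+y_j)$ if $l\ge0$ and $x_i/(x_i+2^{-l}y_j)$ if $l<0$. By (2.2), this part of the matrix has $\mu\le2^{1-|l|}$. Now sum over $l\in\mathbb Z$. □

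The next lemma deals with a fixed threshold.

**Lemma 2.3.** *Let $f=f_{\varepsilon,\tau}$. If $\sigma_{m+1}(X)\le\tau$ and $\sigma_{m+1}(Y)\le\tau$, then*
$$\|f(X)-f(Y)\|_\Phi\le C\Delta_\Phi(m,n_\varepsilon)\|X-Y\|_\Phi.\tag{2.5}$$
*If $\varepsilon=1$, then $\|f(X)-f(Y)\|_\Phi\le\frac52\|X-Y\|_\Phi$ for all $X,Y$.*

*Proof.* For $\tau=0$ the function $f$ is the identity, so by scaling we may take $\tau=1$. We may also assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking a limit. The odd extension of $f$ is then $C^1$. Put $g(x)=x-f(x)$, so that $0\le g\le2$ on $[0,\infty)$.

Pad the matrices with zeros to make them square, and apply the Daleckii–Krein formula [3, Theorem V.3.3] to the dilation. It shows that $Z\mapsto f(Z)$ is $C^1$, and that its derivative at $Z=U\operatorname{diag}(z_i)V^\top$ in the direction $UBV^\top$ is
$$U\Big(M^-\circ\frac{B+B^\top}2+M^+\circ\frac{B-B^\top}2\Big)V^\top,\qquad M^\pm_{ij}=\frac{f(z_i)\pm f(z_j)}{z_i\pm z_j}.$$
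A quotient with zero denominator is read as $f'(z_i)$. It therefore suffices to bound $\mu(M^\pm)$ for $Z$ on the segment from $X$ to $Y$.

On this segment $\sigma_{2m+1}(Z)\le1$ by Weyl's inequality, so $I=\{i:z_i>1\}$ has at most $2m$ elements. Let $J$ be its complement. The matrices $M^\pm$ are symmetric and vanish on $J\times J$, so we need only consider the blocks $I\times I$ and $I\times J$. For $i\in I$,
$$M^+_{ij}=1-\frac{g(z_i)+g(z_j)}{z_i+z_j},$$
and (2.2) gives $\mu\le5$ for both blocks of $M^+$.

Write $a_i=z_i-1$ for $i\in I$ and $b_j=1-z_j\in[0,1]$ for $j\in J$. On $I\times I$,
$$M^-_{ii'}=1-\frac{\varepsilon}{a_i+\varepsilon}\cdot\frac{\varepsilon}{a_{i'}+\varepsilon},$$
which has $\mu\le2$. On $I\times J$,
$$M^-_{ij}=\frac{a_i^2}{(a_i+\varepsilon)(a_i+b_j)}=\frac{a_i+\varepsilon}{(a_i+\varepsilon)+(b_j+\varepsilon)}\left[\frac{a_i^2}{(a_i+\varepsilon)^2}+2\int_0^\infty\frac{\varepsilon a_i^2e^{-ta_i}}{(a_i+\varepsilon)^2}\,e^{-tb_j}\,dt\right].$$
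The fraction inside the integral is at most $\varepsilon\wedge(\varepsilon t^2)^{-1}$, and this function has integral $2$. Hence the bracket has $\mu\le5$. Since $b_j+\varepsilon\in[\varepsilon,2]$, the labels $\lceil\log_2(b_j+\varepsilon)\rceil$ take at most $2n_\varepsilon$ values. By Lemma 2.2, (2.3) and (2.4), the factor before the bracket has
$$\mu\le6+\Delta_\Phi(2m,2n_\varepsilon)\le10+2\Delta_\Phi(m,n_\varepsilon).$$
This proves (2.5).

Now let $\varepsilon=1$. Then $g'(x)=1\wedge x^{-2}$, so $\|g'\|_{L^2}^2=8/3$ and $\|g''\|_{L^2}^2=8/5$. A locally absolutely continuous function $h$ with $h,h'\in L^2(\mathbb R)$ has the form $h(x)=\int e^{itx}\omega(t)\,dt$ with $\|\omega\|_{L^1}^2\le\|h\|_{L^2}\|h'\|_{L^2}$ [1, Lemma 3.2]. For $h=g'$ this gives $\|\omega\|_{L^1}\le(64/15)^{1/4}<3/2$. For self-adjoint $H$ and $H'$, Duhamel's formula yields
$$g(H)-g(H')=\int_{\mathbb R}\omega(t)\int_0^1e^{itvH}(H-H')e^{it(1-v)H'}\,dv\,dt.\tag{2.6}$$
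Apply this to the dilations of $X$ and $Y$ and take the Ky Fan $2k$-norm. We obtain $\|g(X)-g(Y)\|_{(k)}\le\frac32\|X-Y\|_{(k)}$ for all $k$. The claim follows from Ky Fan dominance and $f(X)=X-g(X)$. □

The last two lemmas serve the lower bounds. We identify $\mathbb R^{(m+1)\times(m+1)}$ with the matrices supported in the leading block of that size.

**Lemma 2.4.** *Let $T$ be continuous with values of rank at most $m$. There are a nonzero $A\in\mathbb R^{(m+1)\times(m+1)}$ and $\lambda\ge0$ such that the leading $(m+1)\times(m+1)$ block of $T(A)$ equals $-\lambda A$.*

*Proof.* Denote this block by $T_0(A)$. If the assertion fails, then $(1-t)A+tT_0(A)\neq0$ for all $t\in[0,1]$ and all $A$ in the Frobenius unit sphere of $\mathbb R^{(m+1)\times(m+1)}$. The self-map $A\mapsto T_0(A)/\|T_0(A)\|_F$ of the sphere is then homotopic to the identity, and hence surjective. But all its values are singular matrices, a contradiction. □

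**Lemma 2.5.** *Let $T\in\mathcal F_{r,m}(\varepsilon)$ and $L=\operatorname{Lip}_\Phi(T)<\infty$. Suppose that the positive integers $\ell$ and $N$ satisfy*
$$2^{1-\ell}\ge4\varepsilon,\qquad N\ge576L^2m,\qquad d\ge r+(\ell+1)N.$$
*Then $\Delta_\Phi(r,\ell)\le13L$.*

*Proof.* We have $L\ge1$ because $T$ fixes all matrices of rank at most $r$. By restricting the inputs and compressing the outputs to the leading $d\times d$ block, we may assume $d_1=d_2=d$.

In the definition of $\Delta_\Phi(r,\ell)$, an orthogonal transformation of the columns of $B$ that share a label changes neither norm. So each label needs at most $r\le N$ nonzero columns. After adding or deleting zero rows and columns, it suffices to treat a staircase with exactly $r$ rows in which each column label $1,\dots,\ell$ occurs exactly $N$ times. Put $a_i=2^{\alpha_i-\ell}$ and $b_j=2^{\beta_j-\ell}$, which lie in $[4\varepsilon,1]$, and let
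$$D=\operatorname{diag}(1+a_1,\dots,1+a_r,\ 1-b_1,\dots,1-b_{\ell N},\ 1,\dots,1)\in\mathbb R^{d\times d}.$$
The eigenvalue $1$ has multiplicity at least $N$. Every $X$ orthogonally similar to $D$ has $\sigma_{r+1}(X)=1$, so
$$\|X-T(X)\|\le1+\varepsilon.\tag{2.7}$$

*Step 1: averaging.* Let $Q$ be a Haar distributed orthogonal matrix, $X=QDQ^\top$ and $G=\mathbb E[Q^\top T(X)Q]$. For orthogonal $R$, replacing $Q$ by $QR$ shows that $RGR^\top=\mathbb E[Q^\top T(QRDR^\top Q^\top)Q]$. Therefore
$$\|RGR^\top-G\|_\Phi\le L\|RDR^\top-D\|_\Phi.$$
Taking for $R$ the diagonal sign matrices, we see that $G$ is diagonal. Taking $R=e^{tK}$ and letting $t\to0$, we get
$$\|GK-KG\|_\Phi\le L\|DK-KD\|_\Phi\qquad\text{whenever }K^\top=-K.\tag{2.8}$$
Set $\gamma_p=G_{pp}-G_{dd}$. The matrix $G$ need not have low rank. Nevertheless, we claim that
$$\gamma_i\ge\frac{a_i}2\quad(1\le i\le r),\qquad|\gamma_{r+j}|\le\frac{b_j}6\quad(1\le j\le\ell N).\tag{2.9}$$

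*Step 2: exchanging two eigenvectors.* Fix $p\le r+\ell N$, and let
$$h=D_{pp}-1,\qquad u=Qe_p,\qquad w=Qe_d,\qquad X'=X-h(uu^\top-ww^\top).$$
Exchanging columns $p$ and $d$ of $Q$ shows that $(X',u)$ has the same distribution as $(X,w)$. Hence, with $W=T(X)-T(X')$,
$$\gamma_p=\mathbb E\,u^\top Wu,\qquad\|W\|\le2L|h|.$$
Given $X'$, the vector $u$ is uniformly distributed on the unit sphere of $\ker(X'-I)$, a space of dimension at least $N$. The subspace $\ker(X'-I)\cap\ker T(X')$ has codimension at most $m$ in it. Let $u'$ be the orthogonal projection of $u$ onto this subspace, and let $\theta=\|u-u'\|$. Then
$$\mathbb E\,\theta\le\sqrt{m/N}\le\frac1{24L}.$$

Suppose first that $p=r+j$, so that $h=-b_j$. Given $X$, the vector $u$ is uniformly distributed on the unit sphere of an $N$-dimensional eigenspace. Its projection $u''$ onto $\ker T(X)^\top$ therefore satisfies $\mathbb E\|u-u''\|\le\sqrt{m/N}$. Since $T(X')u'=0$ and $(u'')^\top T(X)=0$, we have $(u'')^\top Wu'=0$. It follows that
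$$|\gamma_p|\le2Lb_j\,\mathbb E\big(\theta+\|u-u''\|\big)\le b_j/6.$$

Suppose next that $p=i\le r$, so that $h=a_i$. The unit vector $v=u'/\|u'\|$ is defined almost surely, and $\|uu^\top-vv^\top\|_*=2\theta$. The vectors $v$ and $w$ are eigenvectors of $X'$ with eigenvalues $1$ and $1+h$. Hence
$$\tilde X=X'+h(vv^\top-ww^\top)$$
is orthogonally similar to $D$, and $\tilde Xv=(1+h)v$. By (2.7), $v^\top T(\tilde X)v\ge h-\varepsilon$. Also $\|X-\tilde X\|_\Phi\le2h\theta$ and $T(X')v=0$. Thus
$$v^\top Wv=v^\top T(X)v\ge h-\varepsilon-2Lh\theta,$$
and
$$u^\top Wu\ge v^\top Wv-2\theta\|W\|\ge h-\varepsilon-6Lh\theta.$$
Taking expectations and using $\varepsilon\le h/4$ gives $\gamma_p\ge h/2$. This proves (2.9).

*Step 3: recovering the staircase.* Given $B\in\mathbb R^{r\times\ell N}$, let $K_{i,r+j}=-K_{r+j,i}=B_{ij}/(a_i+b_j)$, and let the other entries of $K$ be zero. The only nonzero blocks of $DK-KD$ are $B$ and $B^\top$, so its norm is at most $2\|B\|_\Phi$. One block of $GK-KG$ is $M\circ B$, where
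$$M_{ij}=\frac{\gamma_i-\gamma_{r+j}}{a_i+b_j}.$$
By (2.8), $\mu(M)\le2L$. The matrix $\Gamma_{ij}=a_i/(a_i+b_j)$ satisfies
$$\Gamma_{ij}=\frac{a_i}{\gamma_i}\Big(M_{ij}+\frac{\gamma_{r+j}}{b_j}(1-\Gamma_{ij})\Big).$$
So (2.2) and (2.9) give $\mu(\Gamma)\le4L+\frac13(1+\mu(\Gamma))$, that is, $\mu(\Gamma)\le6L+\frac12$. By Lemma 2.2, the staircase has $\mu\le6L+\frac{13}2\le13L$. □

### 2.2. Proof of Theorem 1.1

*Proof.* Since $\tau(A)\ge\sigma_{m+1}(A)$, the rank of $S(A)$ is at most $m$. For $x>\tau$, put $y=(x-\tau)/(x-\tau+\varepsilon\tau)\in[0,1]$. Then
$$x-f_{\varepsilon,\tau}(x)=\tau(1+\varepsilon y),\qquad\partial_\tau f_{\varepsilon,\tau}(x)=-2y+(1-\varepsilon)y^2.$$
Consequently, for all $x,\tau,\tau'\ge0$,
$$0\le x-f_{\varepsilon,\tau}(x)\le(1+\varepsilon)(x\wedge\tau),\qquad|f_{\varepsilon,\tau}(x)-f_{\varepsilon,\tau'}(x)|\le2|\tau-\tau'|.\tag{2.10}$$

Let $\tau=\tau(A)$. By (2.10), $\|A-S(A)\|_{(k)}\le(1+\varepsilon)\sum_{i\le k}(\sigma_i\wedge\tau)$. If $k\le m+1$, the sum is at most $k\tau$, while $\|A-A_r\|_{(k)}\ge(k\wedge s)\tau$. If $k>m+1$, the sum is at most
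$$(m+1)\tau+\sum_{i=m+2}^k\sigma_i\le\frac{m+1}s\sum_{i=r+1}^k\sigma_i\le\kappa_k\|A-A_r\|_{(k)}.$$
This proves (1.2).

Next take $X,Y$ with $\tau=\tau(X)\ge\tau'=\tau(Y)$. Mirsky's inequality [14] states that $\|\operatorname{diag}(\sigma_i(X)-\sigma_i(Y))\|_{(s)}\le\|X-Y\|_{(s)}$. With (2.1), it gives
$$\tau-\tau'\le\frac{\|X-Y\|_{(s)}}s\le\frac{\|X-Y\|_\Phi}{\phi(s)}.$$
Now write
$$S(X)-S(Y)=\big[f_{\varepsilon,\tau}(X)-f_{\varepsilon,\tau}(Y)\big]+\big[f_{\varepsilon,\tau}(Y)-f_{\varepsilon,\tau'}(Y)\big].\tag{2.11}$$
Both $\sigma_{m+1}(X)$ and $\sigma_{m+1}(Y)$ are at most $\tau$, so Lemma 2.3 bounds the first bracket. The second bracket has rank at most $m$ and, by (2.10), spectral norm at most $2(\tau-\tau')$. Its $\Phi$-norm is therefore at most $2\phi(m)(\tau-\tau')\le2\kappa_\Phi\|X-Y\|_\Phi$. Both Lipschitz bounds follow. □

### 2.3. Proof of Theorem 1.2

*Proof.* (i) Take $A$ and $\lambda$ from Lemma 2.4. Passing to the leading block gives
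$$\|A-T(A)\|_{(k)}\ge(1+\lambda)\|A\|_{(k)}\ge\|A\|_{(k)}>0.$$
Since $\operatorname{rank}(A)\le m+1$, we also have
$$\frac{\|A\|_{(k)}}{k\wedge(m+1)}\ge\frac{\|A-A_r\|_{(k)}}{k\wedge s}.$$
For $k\le s$ this holds term by term. For $k>s$, the mean of $\sigma_1,\dots,\sigma_{m+1}$ lies between the two sides. Hence $\rho\ge\kappa_k$.

(ii) We may assume that $L=\operatorname{Lip}_\Phi(T)$ is finite, and clearly $L\ge1$. Take $A$ and $\lambda$ from Lemma 2.4. The matrix $A_r$ is supported in the leading block, and $T(A_r)=A_r$. Therefore
$$L\|A-A_r\|_\Phi\ge\|A_r+\lambda A\|_\Phi\ge\|A_r\|_\Phi>0.$$
In particular, $\sigma_{r+1}(A)>0$. We have $\|A-A_r\|_\Phi\le\phi(s)\sigma_{r+1}(A)$ and $\|A_r\|_\Phi\ge\phi(r)\sigma_{r+1}(A)$, so $L\ge\phi(r)/\phi(s)$. By subadditivity, $\kappa_\Phi\le1+\phi(r)/\phi(s)\le2L$.

(iii) Again we may assume $1\le L<\infty$. Let $n'=n_\varepsilon\wedge\lfloor d/m\rfloor$ and $\ell=\lfloor(n')^{1/4}\rfloor$. If $\ell<1200$, then $\Delta_\Phi(r,n')\le C\le CL$ by Lemma 2.1.

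Suppose that $\ell\ge1200$. Then $n'\le\ell^5$, so $\Delta_\Phi(r,n')\le5\Delta_\Phi(r,\ell)$ by (2.4). If $L\ge\ell$, we conclude from $\Delta_\Phi(r,\ell)\le\ell$. If $L<\ell$, choose $N=576\ell^2m$. Then
$$r+(\ell+1)N\le m(1+1152\ell^3)\le m\ell^4\le d.$$
Moreover, $2^{1-\ell}\ge4\varepsilon$. This is trivial for $\varepsilon=0$, and otherwise it follows from $\log_2(1/\varepsilon)\ge n_\varepsilon-2\ge\ell^4-2\ge\ell+1$. Lemma 2.5 now gives $\Delta_\Phi(r,\ell)\le13L$. □

### 2.4. Proof of Theorem 1.3

*Proof.* Every $T\in\mathcal F_{r,m}(\varepsilon)$ fixes the matrices of rank at most $r$, and $n_\varepsilon\wedge\lfloor d/m\rfloor\ge n$. So the lower bound follows from Theorem 1.2 (ii) and (iii).

For the upper bound, put $m'=m\wedge2r$. Inequality (1.2) with $k=1$ shows that $S_{m',\varepsilon}\in\mathcal F_{r,m}(\varepsilon)$. By Lemma 2.1,
$$\Delta_\Phi(m',n_\varepsilon)\le2\Delta_\Phi(r,n_\varepsilon)=2\Delta_\Phi(r,n).$$
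If $m'\ne m$, the value of $\kappa_\Phi$ belonging to $m'$ is $\phi(2r+1)/\phi(r+1)\le2$. In either case (1.3) gives the required bound. The two explicit formulas follow from Lemma 2.1. □

## 3. Perturbation bounds under Frobenius norm

Under the Frobenius norm, high accuracy costs nothing. The two theorems of this section show that, for all $d>m$ and $0\le\varepsilon\le1$,
$$\min_{T\in\mathcal F_{r,m}(\varepsilon)}\operatorname{Lip}_F(T)=\sqrt{\frac{m+1}{m+1-r}}.$$

### 3.1. Upper bounds

**Theorem 3.1.** *The estimator $S_{m,0}$ belongs to $\mathcal F_{r,m}(0)$, and $\operatorname{Lip}_F(S_{m,0})\le\sqrt{(m+1)/s}$.*

*Proof.* The first assertion is (1.2) with $k=1$. Let $x,y\in\mathbb R^d$ be the singular value vectors of $X,Y$, and set $x_{d+1}=y_{d+1}=0$. Let $P_i=\sum_{l\le i}u_lv_l^\top$ be formed from the singular vectors of $X$, and form $P'_j$ likewise from those of $Y$. Summation by parts gives
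$$\|X-Y\|_F^2=\|x-y\|^2+2\sum_{i,j}(x_i-x_{i+1})(y_j-y_{j+1})\big(i\wedge j-\operatorname{tr}(P_i^\top P'_j)\big).$$
All factors in the double sum are nonnegative. The map $S_{m,0}$ keeps the singular vectors and replaces $x_i$ by $(x_i-\tau(X))_+$. This does not increase the differences $x_i-x_{i+1}$, so it does not increase the double sum.

It remains to treat the first term. Put $z=x-y$ and $\bar z=s^{-1}\sum_{i=r+1}^{m+1}z_i$. After $S_{m,0}$ is applied, this term is at most $\sum_{i\le m+1}(z_i-\bar z)^2$. For $i\le r$ we use $(z_i-\bar z)^2\le(1+\frac rs)z_i^2+(1+\frac sr)\bar z^2$, and obtain
$$\sum_{i\le m+1}(z_i-\bar z)^2\le\Big(1+\frac rs\Big)\sum_{i\le r}z_i^2+\sum_{i=r+1}^{m+1}z_i^2+r\bar z^2\le\frac{m+1}s\|z\|^2.\qquad\square$$

### 3.2. Lower bounds

**Theorem 3.2.** *If $T$ takes values of rank at most $m$ and fixes all matrices of rank at most $r$, then $\operatorname{Lip}_F(T)\ge\sqrt{(m+1)/s}$.*

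*Proof.* Assume that $L=\operatorname{Lip}_F(T)$ is finite, and take $A$ and $\lambda$ from Lemma 2.4. Put $a=\|A_r\|_F^2>0$, $b=\|A-A_r\|_F^2$ and $t=(a+b)/a$. Since $T(tA_r)=tA_r$,
$$L^2\,\frac{b(a+b)}a=L^2\|tA_r-A\|_F^2\ge\|tA_r+\lambda A\|_F^2\ge t^2a=\frac{(a+b)^2}a.$$
Hence $L^2b\ge a+b$. On the other hand, $b\le\frac s{m+1}(a+b)$ because $\operatorname{rank}(A)\le m+1$. □

## 4. An application to compact operators

Lindenstrauss [12] showed that $c_0$ is a Lipschitz retract of $\ell_\infty$. Our spectral norm bound for $\varepsilon=1$ depends on neither the rank nor the dimension, and its proof gives the noncommutative counterpart of his theorem.

**Theorem 4.1.** *Let $\mathcal J$ be a closed two-sided ideal of a $C^*$-algebra $\mathcal A$. There is a $9/2$-Lipschitz map $R:\mathcal A\to\mathcal J$ that is the identity on $\mathcal J$. In particular, the compact operators on a complex Hilbert space are a Lipschitz retract of their bidual, the space of bounded operators.*

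*Proof.* For $\tau>0$, let $\psi_\tau(t)=(1-\tau/t)^2$ if $t>\tau$ and $\psi_\tau(t)=0$ otherwise. Define $F_\tau(X)=X\psi_\tau(|X|)$, where $|X|=(X^*X)^{1/2}$, and let $F_0(X)=X$. Then $F_\tau(X)$ is the upper right block of the odd function $f_{1,\tau}$ applied to the self-adjoint dilation of $X$. Formula (2.6) holds for bounded self-adjoint operators. Together with (2.10), it gives
$$\|F_\tau(X)-F_\tau(Y)\|\le\tfrac52\|X-Y\|,\qquad\|F_\tau(Y)-F_{\tau'}(Y)\|\le2|\tau-\tau'|.$$
Let $\pi:\mathcal A\to\mathcal A/\mathcal J$ be the quotient map, and put $R(X)=F_{\|\pi(X)\|}(X)$. Since $X\mapsto\|\pi(X)\|$ is $1$-Lipschitz, the splitting (2.11) shows that $R$ is $9/2$-Lipschitz. If $X\in\mathcal J$, then $R(X)=X$. Otherwise $\tau=\|\pi(X)\|>0$, and $\pi(R(X))=\pi(X)\psi_\tau(|\pi(X)|)=0$, so $R(X)\in\mathcal J$. □

## 5. Conclusions

A gap-free perturbation bound holds for arbitrary matrices once the truncated SVD is replaced by a smooth shrinkage with an averaged threshold. When $d\ge m(r\wedge n_\varepsilon)$, no deterministic method with the same rank bound and spectral accuracy is more stable by more than an absolute factor, in any unitarily invariant norm. The minimax constant is the sum of two terms. One is topological and becomes bounded when the rank is doubled. The other is a triangular truncation norm and grows at most doubly logarithmically in $1/\varepsilon$.

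Two questions remain open. When $m<d<m(r\wedge n_\varepsilon)$, our upper and lower bounds for the second term need not match. We also do not know the exact constants outside the Frobenius case, including the best constant in Theorem 4.1.

## References

1. A. B. Aleksandrov, V. V. Peller, Estimates of operator moduli of continuity, *J. Funct. Anal.*, **261** (2011), 2741–2796. arXiv:1104.3553.
2. F. Andersson, M. Carlsson, K.-M. Perfekt, Operator-Lipschitz estimates for the singular value functional calculus, *Proc. Amer. Math. Soc.*, **144** (2016), 1867–1875.
3. R. Bhatia, *Matrix analysis*, New York: Springer, 1997.
4. E. B. Davies, Lipschitz continuity of functions of operators in the Schatten classes, *J. London Math. Soc.*, **37** (1988), 148–157.
5. C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, *SIAM J. Numer. Anal.*, **7** (1970), 1–46.
6. P. G. Dodds, T. K. Dodds, B. de Pagter, F. A. Sukochev, Lipschitz continuity of the absolute value and Riesz projections in symmetric operator spaces, *J. Funct. Anal.*, **148** (1997), 28–69.
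7. P. Drineas, I. C. F. Ipsen, Low-rank matrix approximations do not need a singular value gap, *SIAM J. Matrix Anal. Appl.*, **40** (2019), 299–319.
8. M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff, Frequent directions: Simple and deterministic matrix sketching, *SIAM J. Comput.*, **45** (2016), 1762–1792.
9. I. C. Gohberg, M. G. Krein, *Theory and applications of Volterra operators in Hilbert space*, Providence: American Mathematical Society, 1970.
10. P. C. Kainen, V. Kůrková, A. Vogt, Geometry and topology of continuous best and near best approximations, *J. Approx. Theory*, **105** (2000), 252–262.
11. S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.*, **34** (1970), 43–68.
12. J. Lindenstrauss, On nonlinear projections in Banach spaces, *Michigan Math. J.*, **11** (1964), 263–287.
13. Y. T. Luo, R. G. Han, A. R. Zhang, A Schatten-q low-rank matrix perturbation analysis via perturbation projection error bound, *Linear Algebra Appl.*, **630** (2021), 225–240.
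14. L. Mirsky, Symmetric gauge functions and unitarily invariant norms, *Q. J. Math.*, **11** (1960), 50–59.
15. X. Y. Qi, J. R. Wang, J. T. Shao, Minimax perturbation bounds of the low-rank matrix under Ky Fan norm, *AIMS Math.*, **7** (2022), 7595–7605.
16. P. Tran, N. K. Vishnoi, V. H. Vu, Spectral perturbation bounds for low-rank approximation with applications to privacy, 2025. arXiv:2510.25670.
17. P. A. Wedin, Perturbation bounds in connection with singular value decomposition, *BIT*, **12** (1972), 99–111.
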